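# Active Learning of Arbitrary Sparse Choice Models via Almost-Polynomial Inclusion-Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of a non-parametric choice model with $n$ items and $K$ consumer types. Susan, Golrezaei, Emamjomeh-Zadeh and Kempe showed that the identifiable part of such a model is a directed acyclic graph (DAG). Their algorithm learns its top levels from polynomially many samples when the rankings are random, but its sample size can be exponential in $K$ otherwise. We learn the entire DAG, for arbitrary rankings, from a number of samples whose dependence on $K$ is

$$K^{\,2^{O(\sqrt{\log\log\log K})}}=K^{(\log\log K)^{o(1)}},$$

and which is polynomial in the other parameters. The key result is an inequality: a polynomial with $K$ monomials that is bounded by $1$ on $\{0,1\}^n$ has no coefficient above this bound. Previously published methods give $K^{O(\log K)}$. The same bound follows for inclusion-exclusion formulas of Venn diagrams with $K$ regions, and for the Möbius function of any $K$-element lattice. Whether the exponent can be made constant remains open.

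**Keywords:** Non-parametric choice models, Active learning, Inclusion-exclusion, Möbius function

## 1. Introduction

A non-parametric choice model describes a population by a distribution over rankings of the items. Each consumer picks her favorite item from the assortment she is shown. These models allow general substitution patterns, and it is common to estimate them under the assumption that few rankings account for most consumers (Farias et al. 2013).

An online platform can choose its assortments in response to earlier observations. Susan et al. (2022) studied this *active learning* setting. They showed that what can be learned is a DAG whose nodes are the prefixes of the rankings. Every edge probability of the DAG is a signed combination of choice probabilities. Since choice probabilities are only estimated, the weight of this combination determines how many consumers are needed.

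For uniformly random rankings, they found combinations of polynomial weight for the first $\alpha n$ levels, where $\alpha<1$. They left open whether few samples suffice for adversarial rankings, and whether the last levels can be learned. We therefore ask: *How many consumers are needed to learn the entire DAG when the $K$ rankings are arbitrary?*

### 1.1. Our Contributions

**A condition number that governs learning.** In Section 4, we define a quantity $\Lambda(K)$ that measures how much inclusion-exclusion on $K$ sets can amplify errors. Every learning algorithm needs $\Omega(\Lambda(K)^2)$ samples in the worst case.

**An almost-polynomial bound.** Our main result, Theorem 1, is that $\Lambda(K)\le K^{(\log\log K)^{o(1)}}$, independently of $n$. The proof, in Section 5, combines two operations. One is combinatorial and reduces the number of items. The other uses singular values to concentrate a signed measure on few sets. We nest them so that the second repeatedly repairs the losses caused by the first.

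**Learning the entire DAG.** In Section 6, we turn the bound into a learning algorithm that needs neither randomness of the rankings nor truncation. Apart from collecting samples, it performs polynomially many operations.

**Limitations.** We do not obtain a polynomial bound, and our constants are far too large for practical use. We also need the rare types to have much less total probability than Susan et al. allow.

## 2. Related Work

**Learning choice models.** Farias et al. (2013) and van Ryzin and Vulcano (2015) estimate sparse models from offline data. Chierichetti et al. (2024) study general random utility models, for which their algorithms use superpolynomially many queries in $n$. Chierichetti et al. (2026) give optimal active algorithms for the multinomial logit model. We take the model, the DAG and its level-by-level construction from Susan et al. (2022), and we replace their inclusion-exclusion step.

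**Inclusion-exclusion and Möbius functions.** The closest combinatorial work is that of Goaoc et al. (2015). For $n$ sets whose Venn diagram has $m$ regions, they construct a formula with $m^{O(\log^2 n)}$ terms and coefficients $\pm1$. They also show that total weight $m^{2-\epsilon}$ can be necessary. Our formulas have much smaller weight, but their coefficients are rational. The largest Möbius function of a lattice of given size is the subject of a question of Stanley, studied by Ziegler (1991).

**Population recovery and sparse polynomials.** The partial identification method of Wigderson and Yehudayoff (2016) gives $\Lambda(K)\le K^{O(\log K)}$. This is the best bound that we know how to extract from published work. Lovett and Zhang (2015) and De et al. (2016) obtain better bounds when entire noisy vectors are observed. Their estimators use more than the probabilities of monotone conjunctions, which is all that choice data provide. Erginbas et al. (2026) learn sparse polynomials from value queries, and Chattopadhyay et al. (2025) study the sparsity and weight of polynomials representing Boolean functions.

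**Borrowed techniques.** The expansion in Lemma 1 is related to the broken-circuit type formulas of Goaoc et al. and to the halving in Wigderson and Yehudayoff. Lemma 2 uses the classical inequalities of Hadamard and Weyl. It also takes the square root of a Gram matrix, as in the measurement of Hausladen and Wootters (1994). Theorem 2 uses the basis exchange argument of Awerbuch and Kleinberg (2008).

## 3. Model

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Operation counts refer to exact real arithmetic, with real powers and singular value decompositions as primitives.

### 3.1. Choice Model and DAG Representation

Let $\mathcal N=\{1,\dots,n\}$, and let $p$ be a distribution over rankings (types) of $\mathcal N$. For $z\in S$, let $q_z(S)$ be the probability that $z$ is ranked first within $S$.

For $z\notin A$, the *edge probability* $e_{A\oplus z}$ is the probability that the set of items ranked ahead of $z$ is exactly $A$. The *node probability* $p(A)$ is the probability that $A$ is the set of the top $|A|$ items. The DAG consists of the nodes $A$ and edges $(A,A\cup\{z\})$ of positive probability. For $z\notin B$, the definitions give

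$$q_z(\mathcal N\setminus B)=\sum_{A\subseteq B}e_{A\oplus z}.\tag{1}$$

### 3.2. Frequent and Rare Types

We use the $(\kappa,\rho)$-General Model of Susan et al. There are at most $K$ *frequent* types. They are chosen adversarially, and each has probability at least $\kappa$. The remaining *rare* types have total probability at most $\rho$. Let $G^F$ consist of the nodes and edges used by frequent types.

### 3.3. Active Learning

In each round, the algorithm offers an assortment to a new consumer drawn independently from $p$, and observes only her choice. It knows $K$ and $\kappa$. Its goal is to find $G^F$ and estimate the probabilities of all its nodes and edges.

## 4. The Condition Number of Inclusion-Exclusion

A *signed measure* on a finite ground set $U$ is a nonzero function $\nu:2^U\to\mathbb R$. It is *$K$-sparse* if its support has at most $K$ sets. For $T\subseteq U$, define the monomial $y_T(C)=\mathbf 1[T\subseteq C]$. For a function $Q$ on $2^U$, write $\nu(Q)=\sum_C\nu(C)Q(C)$. Let

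$$\|\nu\|_\infty=\max_C|\nu(C)|,\qquad \|\nu\|_*=\max_T|\nu(y_T)|.$$

**Definition 1 (Condition Number).** $\Lambda(K)$ is the supremum of $\|\nu\|_\infty/\|\nu\|_*$ over all $K$-sparse signed measures on all finite ground sets.

To interpret this ratio, fix an item $z$ and two choice models. Let $\nu(C)$ be the difference between their probabilities that exactly the items of $C$ are ranked below $z$. Then $\|\nu\|_\infty$ is the largest difference between the probabilities of edges labeled $z$, and $\|\nu\|_*$ is the largest difference between probabilities of choosing $z$.

**Proposition 1 (Lower Bound).** *Suppose that an algorithm estimates all edge probabilities with error less than $1/(2K)$, with probability at least $2/3$, in every model with $n\le K$, $\kappa=1/(2K)$ and $\rho=0$. Then it uses $\Omega(\Lambda(K)^2)$ samples in the worst case.*

The proof is in Appendix A.1. Our main result is the following upper bound.

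**Theorem 1 (Almost-Polynomial Condition Number).** *There is an absolute constant $c$ such that, for all $K$,*

$$\Lambda(K)\le\bar\Lambda(K):=K^{\gamma(K)},\qquad \gamma(K)=2^{\,c\sqrt{\log\log\log(K+16)}}.$$

*Moreover, given a $K$-sparse $\nu$, a set $T$ with $|\nu(y_T)|\ge\|\nu\|_\infty/\bar\Lambda(K)$ can be found with $\mathrm{poly}(K,|U|)$ operations.*

**Corollary 1.**

1. *If a multilinear polynomial has $K$ monomials and absolute value at most $1$ on $\{0,1\}^n$, then its coefficients have absolute value at most $\bar\Lambda(K)$.*
2. *The Möbius function of every $K$-element lattice satisfies $|\mu(\hat0,\hat1)|\le\bar\Lambda(K)$.*

*Proof.* For the first part, let $\nu(C)$ be the coefficient of $\prod_{i\notin C}x_i$. Then $\nu(y_T)$ is the value of the polynomial at the point whose set of zeros is $T$.

For the second part, let $U$ be the lattice, and put mass $\mu(x,\hat1)$ on the set $\{x':x'\le x\}$. Then $\nu(y_T)=\sum_{x\ge\bigvee T}\mu(x,\hat1)\in\{0,1\}$. ∎

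## 5. Bounding the Condition Number

We simplify $\nu$ step by step until its ground set has size $O(\log K)$. Ordinary inclusion-exclusion then has polynomial weight. No step increases $\|\nu\|_*$, so it suffices to control how much $\|\nu\|_\infty$ decreases.

### 5.1. Reductions and Spread

Every function on $2^U$ has a unique expansion $Q=\sum_T a_Ty_T$. Its *weight* is $\|Q\|=\sum_T|a_T|$. We have $\|QQ'\|\le\|Q\|\|Q'\|$ and $|Q(C)|\le\|Q\|$.

**Definition 2 (Reduction).** A *reduction* transforms $\nu$ into a signed measure $\nu'$ by a finite sequence of the following moves:

1. Multiply pointwise by a function $Q$ with $\|Q\|\le1$.
2. Project onto a new ground set $S\subseteq U$, by moving the mass of each set $C$ to $C\cap S$.

Its *loss* is $\ln(\|\nu\|_\infty/\|\nu'\|_\infty)$. Losses add when reductions are composed.

**Definition 3 (Spread).** For $J\ge1$, the *$J$-spread* of $\nu$ is

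$$s_J(\nu)=\ln\frac{\big(\sum_C|\nu(C)|^{1/J}\big)^J}{\|\nu\|_\infty}.$$

Small spread is a soft form of sparsity, and it is more demanding when $J$ is larger. A $K$-sparse measure has $s_J(\nu)\le J\ln K$.

**Proposition 2.** *A reduction does not increase the support size or $\|\cdot\|_*$. A reduction of loss at most $\ell$ increases each $s_J$ by at most $\ell$.*

*Proof.* The support size clearly cannot grow. Multiplication satisfies $|\nu(Qy_T)|\le\|Q\|\|\nu\|_*$, and projection preserves $\nu(y_T)$ for $T\subseteq S$. Neither move increases $\sum_C|\nu(C)|^{1/J}$, because $|Q|\le1$ and $x\mapsto|x|^{1/J}$ is subadditive. ∎

### 5.2. Shrinking the Ground Set

Fix $K\ge2$. All measures in the rest of this section are $K$-sparse. Define

$$m=\lceil\log K\rceil,\qquad r_t=2m\cdot2^{2^t}\quad(t=0,1,\dots).$$

We say that $\nu$ is *at stage $t$* if its ground set has size at most $r_t$. We will start at a stage close to $\log\log K$ and must reach stage $0$.

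**Lemma 1 (Shrinking).** *Suppose that $\nu$ is at stage $t+1$ and $s_{16}(\nu)\le u$, where $u\ge20$. Then $\nu$ has a reduction to stage $t$ of loss at most $u$.*

The proof is in Appendix B. Each use of Lemma 1 can double the bound on the spread, so $x$ stages cost up to $2^xu$.

### 5.3. Localization

The next lemma reduces the spread by a large factor $L$, provided that we lower $J$. Although its loss is proportional to $L$, the original spread grows by only a constant factor. This is what allows us to use it repeatedly.

**Lemma 2 (Localization).** *Let $J$ be a positive multiple of $4$, let $L\ge1$, and let $u\ge4JL$. If $s_J(\nu)\le u$, then $\nu$ has a reduction of loss at most $6Lu$ to a measure $\nu'$ with*

$$s_{J/4}(\nu')\le u/L\qquad\text{and}\qquad s_J(\nu')\le4u.$$

**Proof Sketch.** For each heavy set $X$, we maintain a function that vanishes outside the supersets of $X$. Their values form a triangular matrix, whose diagonal bounds a sum of singular values from below. If the rows are much longer than this diagonal, we can construct a new family with a much larger diagonal. This can happen only $O(L)$ times. Otherwise, some linear combination of the functions is concentrated near one set, and we multiply $\nu$ by a power of it. The full proof is in Appendix C.

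### 5.4. Nesting the Two Operations

Localizing with $L=2^x$ pays for about $x$ stages and multiplies the original spread by a constant. A loss of $2^{O(x)}u$ therefore pays for $x$ such rounds, or about $x^2$ stages. We now iterate this idea.

**Definition 4.** Property $P(J,x,A,u_0)$ is the following statement. For all $t\ge0$ and $u\ge u_0$, every $\nu$ at stage $t+A$ with $s_J(\nu)\le u$ has a reduction to stage $t$ of loss at most $2^xu$.

**Lemma 3 (Nesting).** *Let $J\ge16$ be an integer, let $x\ge64$ be a power of two, and let $u_0\ge16J$. Then*

$$P(J,x,A,u_0)\ \Longrightarrow\ P(256J,\ x/2,\ Ax/8,\ 24\cdot2^xu_0).$$

The proof is in Appendix D.

*Proof of Theorem 1.* The case $K=1$ is trivial, so let $K\ge2$. Choose $X$ with $|\nu(X)|=\|\nu\|_\infty$. Multiply by $y_X$, and project onto a set consisting of one element of $C\setminus X$ for each $C\supsetneq X$ in the support. The new measure has mass $\nu(X)$ at $\emptyset$ and a ground set of size less than $K$. We may thus assume that $\nu$ is at stage

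$$\tau=\lceil\log\log(K+16)\rceil.$$

Let $k=\lceil\sqrt{2\log\tau}\,\rceil$ and $x_0=2^{k+5}$. Applying Lemma 1 with the bounds $u,2u,4u,\dots$ proves $P(16,x_0,x_0,256)$. Now apply Lemma 3 with $x=2^{k+5},2^{k+4},\dots,2^6$. Its condition $u_0\ge16J$ is preserved at every step. We obtain $P(J,32,A,u_0)$, where

$$J=16\cdot256^k,\qquad A\ge\prod_{i=3}^{k+2}2^i\ge2^{k^2/2}\ge\tau,\qquad u_0\le256\cdot24^k\cdot2^{2^{k+6}}\le2^{2^{k+7}}.$$

Since $2^{k+7}=o(\tau)$, we have $u_0=O(\ln K)$. Take $u=\max(J\ln K,u_0)$. Then $\nu$ reduces to a measure $\nu'$ at stage $0$, with loss at most $2^{32}u\le2^{O(k)}\ln K$.

The ground set of $\nu'$ has size at most $4m$. The identity $\nu'(C)=\sum_{T\supseteq C}(-1)^{|T\setminus C|}\nu'(y_T)$ therefore gives

$$\|\nu'\|_\infty\le2^{4m}\|\nu'\|_*\le(2K)^4\|\nu\|_*.$$

Hence $\|\nu\|_\infty\le K^{2^{O(k)}}\|\nu\|_*$, which is the claimed bound. The algorithmic statement is proved in Appendix E. ∎

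## 6. Active Learning of the Entire DAG

### 6.1. The Inclusion-Exclusion Formula

**Theorem 2 (Light Formulas).** *Let $\mathcal F$ be a family of $K$ subsets of $U$ with $\emptyset\in\mathcal F$. With $\mathrm{poly}(K,|U|)$ operations, one can find distinct sets $T_1,\dots,T_K\subseteq U$ and rationals $a_i$ with $|a_i|\le2\bar\Lambda(K)$ such that*

$$\sum_{i=1}^Ka_i\,y_{T_i}(C)=\mathbf 1[C=\emptyset]\qquad\text{for all }C\in\mathcal F.$$

The proof is in Appendix A.2.

For a Venn diagram with $m$ nonempty regions inside the union, let $\mathcal F$ consist of their index sets and $\emptyset$. The constant term in Theorem 2 is $1$. Subtracting the identity from $1$ gives an inclusion-exclusion formula for the union, with at most $m$ terms and total weight $m^{(\log\log m)^{o(1)}}$.

### 6.2. The Active Learning Algorithm

Given $\epsilon,\delta\in(0,1)$, let

$$W=2(K+1)\bar\Lambda(K+1),\qquad \eta=\min\Big(\frac\epsilon n,\frac\kappa8\Big),\qquad N=\Big\lceil\frac{W^2}{2\eta^2}\ln\frac{2n^2K(K+1)}{\delta}\Big\rceil.$$

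**Algorithm 1.** Start with the node $\emptyset$ and $\widehat p(\emptyset)=1$. For $j=0,\dots,n-1$, each discovered node $A$ of size $j$, and each $z\notin A$:

1. Let $\mathcal F$ consist of $\emptyset$ and the sets $A\setminus A'$, for all discovered edges $(A',A'\cup\{z\})$ with $A'\subsetneq A$.
2. Apply Theorem 2 to $\mathcal F$ on the ground set $A$, obtaining sets $T_i$ and coefficients $a_i$.
3. Offer each $S_i=(\mathcal N\setminus A)\cup T_i$ to $N$ consumers. Let $\widehat q_z(S_i)$ be the fraction who choose $z$, and set $\widehat e_{A\oplus z}=\sum_ia_i\widehat q_z(S_i)$.
4. If $\widehat e_{A\oplus z}\ge\kappa/2$, add the edge $(A,A\cup\{z\})$ and its head.

For each nonempty node, let $\widehat p$ be the sum of the estimates on its incoming edges.

### 6.3. Guarantees

**Theorem 3 (Performance Guarantee).** *Consider the $(\kappa,\rho)$-General Model with $\rho\le\kappa/(8W)$. With probability at least $1-\delta$, Algorithm 1 returns exactly $G^F$, including all its levels, and all its edges and nodes satisfy*

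$$|\widehat e_{A\oplus z}-e_{A\oplus z}|\le\epsilon/n+W\rho,\qquad|\widehat p(A)-p(A)|\le\epsilon+(nW+1)\rho.$$

*On this event, the number of samples is at most*

$$K^{(\log\log K)^{o(1)}}\cdot\frac{n^4\log(2n/\delta)}{\min(\epsilon,\kappa)^2},$$

*where the first factor is $(K+1)^{O(\gamma(K+1))}$. All other work takes $\mathrm{poly}(n,K)$ operations.*

The proof is in Appendix A.3.

## 7. Conclusion, Discussions, and Future Directions

The entire DAG of an arbitrary sparse choice model can be learned from almost polynomially many samples. The reason is that inclusion-exclusion on $K$ sets is almost polynomially well conditioned.

The main remaining question is whether $\Lambda(K)$ is polynomial. By Proposition 1 and the proof of Corollary 1, a polynomial sample bound in the General Model would imply a polynomial bound on the Möbius function of every lattice. In our proof, the exponent grows because each nested localization lowers $J$ by a constant factor. It would also be useful to determine how much rare probability can be tolerated at this sample size.

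## References

- Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Chattopadhyay, A., Y. Dahiya, S. Lovett. 2025. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963.
- Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. 2024. Tight bounds for learning RUMs from small slates. *NeurIPS*.
- Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. 2026. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- De, A., M. Saks, S. Tang. 2016. Noisy population recovery in polynomial time. *FOCS*.
- Erginbas, Y. E., J. S. Kang, E. Polito, K. Ramchandran. 2026. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246.
- Farias, V., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Sci.* 59.
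- Goaoc, X., J. Matoušek, P. Paták, Z. Safernová, M. Tancer. 2015. Simplifying inclusion-exclusion formulas. *Combin. Probab. Comput.* 24.
- Hausladen, P., W. Wootters. 1994. A "pretty good" measurement for distinguishing quantum states. *J. Modern Optics* 41.
- Lovett, S., J. Zhang. 2015. Improved noisy population recovery, and reverse Bonami-Beckner inequality for sparse functions. *STOC*.
- Susan, F., N. Golrezaei, E. Emamjomeh-Zadeh, D. Kempe. 2022. Active learning for non-parametric choice models. arXiv:2208.03346.
- van Ryzin, G., G. Vulcano. 2015. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Sci.* 61.
- Wigderson, A., A. Yehudayoff. 2016. Population recovery and partial identification. *Machine Learning* 102.
- Ziegler, G. M. 1991. Posets with maximal Möbius function. *J. Combin. Theory Ser. A* 56.

## Appendix A. Shorter Proofs Omitted in Main Body

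### A.1. Proof of Proposition 1

We may assume $\Lambda(K)\ge4$. By the first step of the proof of Theorem 1, there is a $K$-sparse $\nu$ with $|U|<K$, $\|\nu\|_*\le1$ and $|\nu(\emptyset)|\ge\Lambda(K)/2$.

Change $\nu(\emptyset)$ by at most $1$ so that the total mass is zero. This preserves $\|\nu\|_*\le1$ and leaves $D:=\|\nu\|_\infty\ge\Lambda(K)/4$. Let $K'\le K$ be the support size.

The items are $U\cup\{z\}$, where $z$ is new. For each $C$ in the support, let $\pi_C$ rank $U\setminus C$ first, then $z$, and then $C$, with both blocks in increasing order. Define two models by

$$p^\pm(\pi_C)=\frac1{K'}\Big(1\pm\frac{\nu(C)}{2D}\Big).$$

Every type has probability at least $1/(2K')$. If $|\nu(C)|=D$, then $e_{(U\setminus C)\oplus z}$ differs by $1/K'$ between the models. The algorithm must therefore distinguish them.

Consider an assortment $S$ with $S\cap U=\{i_1<\dots<i_s\}$. Type $\pi_C$ chooses the first $i_l\notin C$, an event with indicator

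$$y_{\{i_1,\dots,i_{l-1}\}}(C)-y_{\{i_1,\dots,i_l\}}(C).$$

If there is no such item, it chooses $z$ when $z\in S$, and $i_1$ otherwise. Each choice thus has an indicator of weight at most $3$, and its probabilities in the two models differ by at most $3/(K'D)$.

There are at most $K'$ possible choices, each of probability at least $1/(2K')$. The $\chi^2$ divergence per sample, and hence the Kullback-Leibler divergence, is at most $18/D^2$. The chain rule and Pinsker's inequality show that $\Omega(D^2)$ samples are necessary. ∎

### A.2. Proof of Theorem 2

We maintain sets $T_1,\dots,T_K$ such that the matrix $Z_{i,C}=y_{T_i}(C)$ is invertible. Initially they are the members of $\mathcal F$. Ordering these by size makes $Z$ triangular with unit diagonal.

Column $i$ of $Z^{-1}$ is a signed measure $\nu_i$ on $\mathcal F$. If $\|\nu_i\|_\infty>2\bar\Lambda(K)$, Theorem 1 finds $T$ with $|\nu_i(y_T)|>2$. By Cramer's rule, replacing $T_i$ with $T$ multiplies $\det Z$ by $\nu_i(y_T)$. Hadamard's inequality gives $|\det Z|\le K^{K/2}$, so there are $O(K\log K)$ replacements.

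At termination, every entry of $Z^{-1}$ has absolute value at most $2\bar\Lambda(K)$. Its row indexed by $\emptyset$ gives the coefficients $a_i$. ∎

### A.3. Proof of Theorem 3

Consider the first $n^2K(K+1)$ frequencies that the algorithm estimates. Each uses fresh samples. By Hoeffding's inequality and a union bound, all are within $\eta/W$ of their expectations with probability at least $1-\delta$.

On this event, we argue by induction on the level. As long as the discovered levels agree with $G^F$, at most $n^2K$ pairs $(A,z)$ are examined, each using at most $K+1$ frequencies.

Fix such a pair, and define $\phi(A')=\sum_ia_i\mathbf 1[A'\subseteq A\setminus T_i]$. By (1),

$$\sum_ia_iq_z(S_i)=\sum_{A'}\phi(A')\,e_{A'\oplus z}.$$

We have $|\phi|\le\sum_i|a_i|\le W$, $\phi(A)=1$, and $\phi(A')=0$ when $A'\not\subseteq A$. By the induction hypothesis and Theorem 2, $\phi(A')=0$ also holds for every $A'\subsetneq A$ with a frequent edge labeled $z$. Apart from $e_{A\oplus z}$, only rare types contribute to the sum. Hence

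$$|\widehat e_{A\oplus z}-e_{A\oplus z}|\le\eta+W\rho\le\kappa/4.$$

An edge of $G^F$ has probability at least $\kappa$, and any other edge has probability at most $\rho\le\kappa/8$. Step 4 therefore selects exactly the edges of $G^F$.

A node has at most $n$ incoming edges, and its omitted incoming edges have total probability at most $\rho$. This gives the bound for nodes. The number of samples is at most $n^2K(K+1)N$. ∎

## Appendix B. Proof of Lemma 1

For $S\subseteq U$, write $\bar y_S(C)=\mathbf 1[C\cap S=\emptyset]$.

**Claim.** *Let $|U|\le r_{t+1}$, and let $\mathcal F\ni\emptyset$ be a family of $K'\le2^m$ subsets of $U$. On $\mathcal F$, the function $\bar y_U$ is a sum of at most $(K')^6$ terms $\pm y_T\bar y_S$ with $|S|\le r_t$.*

*Proof.* The case $K'=1$ is trivial. Otherwise, put

$$\sigma=2^{2^t},\qquad \ell=\log K'\in[1,m],\qquad b=\lfloor m\sigma/\ell\rfloor\ge2,\qquad h=\ell/\log b.$$

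We construct a tree. A node $(T,S,V)$ represents the function $y_T\bar y_S\bar y_V$. Its *live family* is

$$\mathcal L=\{C\in\mathcal F:\ T\subseteq C,\ C\cap S=\emptyset\}.$$

The root is $(\emptyset,\emptyset,U)$. We discard nodes with $\mathcal L=\emptyset$, since their functions vanish on $\mathcal F$.

At any other node, start with $S'=\emptyset$. While some $i\in V$ belongs to more than $|\mathcal L|/b$ live sets that are disjoint from $S'$, add it to $S'$. This ends with $|S'|<b$.

Let $V_i=\{i'\in V\setminus S':i'<i\}$. Distinguishing the smallest element of $C\cap(V\setminus S')$ gives

$$\bar y_V=\bar y_{S'}-\sum_{i\in V\setminus S'}y_{\{i\}}\,\bar y_{S'}\,\bar y_{V_i}.$$

The node thus contributes one term $\pm y_T\bar y_{S\cup S'}$ and has children $(T\cup\{i\},S\cup S',V_i)$. Each child has at most $|\mathcal L|/b$ live sets, so the depth is at most $h$. The set $S$ in every term has size at most

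$$b(h+1)\le2b\ell\le2m\sigma=r_t.$$

Elements enter $T$ in decreasing order, so $T$ determines its node. With $R=r_{t+1}=2m\sigma^2$, the number of terms is at most

$$\sum_{i\le h}\binom Ri\le(eR/h)^h.$$

Finally, $R/\ell\le2(m\sigma/\ell)^2\le4.5b^2$. Thus $eR/h\le13b^2\log b\le b^6$, and there are at most $b^{6h}=(K')^6$ terms. ∎

*Proof of Lemma 1.* Normalize so that $|\nu(X)|=\|\nu\|_\infty=1$, and put $\beta=e^{u/16}$. Then $\sum_C|\nu(C)|^{1/16}\le\beta$.

Call $C$ *heavy* if $|\nu(C)|^{1/16}\ge1/(2\beta)$. There are at most $2\beta^2$ heavy sets. The total absolute mass of the other sets is at most

$$\beta(2\beta)^{-15}\le\tfrac12(2\beta^2)^{-6}.$$

Apply the claim to the sets $C\setminus X$, where $C\supseteq X$ is heavy, on the ground set $U\setminus X$. Summing the resulting identity against $\nu$ expresses $\nu(X)$ as a sum of at most $(2\beta^2)^6$ terms. One of them has absolute value at least $(2\beta^2)^{-6}$. After including the other sets, we obtain

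$$|\nu(y_{X\cup T}\,\bar y_S)|\ge\tfrac12(2\beta^2)^{-6}$$

for some $T$ and some $S$ with $|S|\le r_t$.

Multiply by $y_{X\cup T}$ and project onto $S$. The resulting mass at $\emptyset$ is $\nu(y_{X\cup T}\bar y_S)$. The loss is therefore at most $7\ln2+3u/4\le u$. ∎

## Appendix C. Proof of Lemma 2

Normalize so that $\|\nu\|_\infty=1$, and let $\mathcal F$ be the support of $\nu$. Define

$$\omega_X=|\nu(X)|^{1/J},\qquad\beta=e^{u/J},\qquad\lambda=\beta^{1/L},\qquad\mathcal H=\{X\in\mathcal F:\omega_X\ge\beta^{-3}\}.$$

Then $\omega_X\le1$, $\sum_X\omega_X\le\beta$, $\beta\ge\lambda\ge e^4$, and $|\mathcal H|\le\beta^4$.

**Triangular systems.** A *system of order $\ell$* is a family of functions $(h_X)_{X\in\mathcal H}$ such that

$$h_X(Y)=0\ \text{ unless }X\subseteq Y,\qquad\sum_{Y\in\mathcal F}\omega_Yh_X(Y)^2\le1,\qquad\|h_X\|\le\beta^{2\ell}.$$

Its *potential* is

$$\Phi=\sum_{X\in\mathcal H}\omega_X^2|h_X(X)|.$$

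Since $|h_X(X)|\le\omega_X^{-1/2}$, every system has $\Phi\le\beta$. The functions $h_X=\beta^{-1/2}y_X$ form a system of order $0$ with $\Phi\ge\beta^{-1/2}$.

Given a system and $\mathbf c\in\mathbb R^{\mathcal H}$, let $g_{\mathbf c}=\sum_Xc_Xh_X$. Equip $\mathbb R^{\mathcal H}$ with the inner product whose squared norm is

$$\Gamma(\mathbf c)=\sum_{X\in\mathcal H}c_X^2+\sum_{Y\in\mathcal F}\omega_Yg_{\mathbf c}(Y)^2.$$

If $\Gamma(\mathbf c)\le1$, then $\sum_X|c_X|\le\sqrt{|\mathcal H|}\le\beta^2$. Therefore

$$\Gamma(\mathbf c)\le1\quad\Longrightarrow\quad\|g_{\mathbf c}\|\le\beta^{2\ell+2}\quad\text{and}\quad\sum_Y\omega_Yg_{\mathbf c}(Y)^2\le1.\tag{2}$$

Define a linear map $E$ from this inner product space to Euclidean $\mathbb R^{\mathcal F}$ by

$$(E\mathbf c)_Y=\omega_Y^2\,g_{\mathbf c}(Y).$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Its row norms satisfy

$$b_Y:=\max_{\Gamma(\mathbf c)\le1}|(E\mathbf c)_Y|\le\omega_Y^{3/2}.\tag{3}$$

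**The singular values dominate the potential.** We claim that

$$\sum_i\sigma_i\ge\Phi/\sqrt2.\tag{4}$$

List the nonzero numbers $\omega_X^2|h_X(X)|/\sqrt2$ as $d_1\ge d_2\ge\cdots$. The submatrix of $E$ whose rows and columns correspond to the first $k$ of them is triangular when the sets are ordered by size. Its determinant has absolute value $2^{k/2}d_1\cdots d_k$.

Every coordinate vector has $\Gamma\le2$. By Hadamard's inequality, any $k$ of them span a parallelepiped of volume at most $2^{k/2}$. The map $E$ multiplies $k$-dimensional volume by at most $\sigma_1\cdots\sigma_k$, and projecting onto $k$ coordinates cannot increase it. Hence

$$d_1\cdots d_k\le\sigma_1\cdots\sigma_k\qquad\text{for all }k.$$

Thus the partial sums of $\ln(\sigma_i/d_i)$ are nonnegative. Since the $d_i$ are nonincreasing, summation by parts gives

$$\sum_i(\sigma_i-d_i)\ge\sum_id_i\ln(\sigma_i/d_i)\ge0,$$

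where $i$ ranges over the listed numbers. This proves (4).

**Finding a stable system.** For each $Y\in\mathcal H$, let $\mathbf c(Y)$ attain the maximum in (3). By (2), the functions $h'_Y=y_Yg_{\mathbf c(Y)}$ form a system of order $\ell+1$. Its potential is $\sum_{Y\in\mathcal H}b_Y$.

Starting with the system of order $0$ above, make this replacement whenever it multiplies the potential by at least $\lambda$. The potential stays in $[\beta^{-1/2},\beta]$, so we stop at some order $\ell\le3L/2$. At that point, $\sum_{Y\in\mathcal H}b_Y<\lambda\Phi$.

By (3), we also have $\sum_{Y\notin\mathcal H}b_Y\le\beta\cdot\beta^{-3/2}\le\Phi$. Consequently,

$$\sum_{Y\in\mathcal F}b_Y\le2\lambda\Phi.\tag{5}$$

**Extracting a concentrated function.** Let $B=(EE^*)^{1/2}$ and $a_Y=B_{YY}$. Then $\sum_Ya_Y=\sum_i\sigma_i$. Column $Y$ of $B$ has Euclidean norm $b_Y$. By the singular value decomposition, this column equals $E\mathbf c$ for some $\mathbf c$ with $\Gamma(\mathbf c)\le1$.

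Summing over $Y$ and using (4) and (5) shows that some $Y\in\mathcal F$ satisfies

$$a_Y\ge\frac{\Phi}{2\sqrt2}\Big(\frac{b_Y}{2\lambda\Phi}+\frac{\omega_Y}{\beta}\Big).$$

Fix this $Y$. We have $b_Y\le6\lambda a_Y$ and $a_Y\ge\omega_Y\beta^{-3/2}/3$. Since also $a_Y\le b_Y\le\omega_Y^{3/2}$, it follows that $\omega_Y\ge\beta^{-3}/9$. As $\beta\ge\lambda\ge e^4>27$, we conclude that

$$b_Y\le\lambda^2a_Y\qquad\text{and}\qquad a_Y\ge\beta^{-9/2}/27\ge\beta^{-11/2}.\tag{6}$$

Choose $\mathbf c$ with $\Gamma(\mathbf c)\le1$ such that $E\mathbf c$ is column $Y$ of $B$, and let $g=g_{\mathbf c}$.

**The reduction.** Put

$$\widetilde\nu=g^{J/2}\,\nu,\qquad\nu'=\big(g/\beta^{2\ell+2}\big)^{J/2}\,\nu.$$

By (2), $\nu'$ is a reduction of $\nu$. It has the same spreads as $\widetilde\nu$. For each $Z\in\mathcal F$,

$$|\widetilde\nu(Z)|=|(E\mathbf c)_Z|^{J/2},$$

so $\|\widetilde\nu\|_\infty\ge a_Y^{J/2}$. We now verify the three assertions using (6).

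First, $\sum_Z|\widetilde\nu(Z)|^{4/J}=b_Y^2$. Therefore

$$s_{J/4}(\nu')\le\frac J2\ln\frac{b_Y}{a_Y}\le J\ln\lambda=\frac uL.$$

Second, Hölder's inequality and (2) give

$$\sum_Z|\widetilde\nu(Z)|^{1/J}=\sum_Z\omega_Z|g(Z)|^{1/2}\le\beta^{3/4}.$$

Hence $s_J(\nu')\le3u/4+11u/4\le4u$.

Finally, the loss is at most

$$\frac J2\Big(2\ell+2+\frac{11}2\Big)\ln\beta\le\Big(\frac{3L}2+\frac{15}4\Big)u\le6Lu.\qquad∎$$

## Appendix D. Proof of Lemma 3

Let $M=2^{x/8}\ge256$. We first describe one *round*. It starts with a measure satisfying $s_{256J}\le v$, where $v\ge24M^8u_0$. Apply Lemma 2 four times as follows.

| Bound before | Factor $L$ | Bound after | Loss at most |
|---|---|---|---|
| $s_{256J}\le v$ | $24M$ | $s_{64J}\le v/(24M)$ | $144Mv$ |
| $s_{64J}\le v/(24M)$ | $M$ | $s_{16J}\le v/(24M^2)$ | $v/4$ |
| $s_{16J}\le v/(24M^2)$ | $M^2$ | $s_{4J}\le v/(24M^4)$ | $v/4$ |
| $s_{4J}\le v/(24M^4)$ | $M^4$ | $s_J\le v/(24M^8)$ | $v/4$ |

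The hypothesis of Lemma 2 requires the four bounds in the third column to be at least $1024J$, $256J$, $64J$ and $16J$, respectively. This holds because $v/(24M^8)\ge u_0\ge16J$ and $M\ge256$.

Now use $P(J,x,A,u_0)$ to descend $A$ stages. The loss is at most $2^xv/(24M^8)=v/24$.

After the first application of Lemma 2, we have $s_{256J}\le4v$. The remainder of the round loses at most $v$. By Proposition 2, the round ends with $s_{256J}\le5v$. Its total loss is at most $145Mv$.

Given $u\ge24\cdot2^xu_0$, perform $x/8$ rounds with $v=u,5u,25u,\dots$. They descend $Ax/8$ stages, with total loss at most

$$\frac{145}4\,M\,5^{x/8}u\le37\cdot10^{x/8}u\le16^{x/8}u=2^{x/2}u.$$

The last inequality uses $x\ge64$ and $1.6^8>37$. ∎

## Appendix E. The Algorithmic Part of Theorem 1

Every move in the proof is constructive. We skip Lemma 1 whenever the ground set is already small enough.

The number of applications of Lemmas 1 and 2 is at most $2^{O(k^2)}=\tau^{O(1)}$. An application of Lemma 1 explores at most $K^6$ live nodes, each with at most $K$ children. An application of Lemma 2 has $L=O(2^{x_0})=O(\log K)$, and performs $O(L)$ decompositions of matrices of order at most $K$.

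The final ground set has at most $(2K)^4$ subsets. We can therefore find $T$ maximizing $|\nu'(y_T)|$ by enumeration. We then undo the moves in reverse order, updating $T$ so that the absolute value of its moment never decreases.

For a projection, keep $T$. For multiplication by $y_X$, replace $T$ with $T\cup X$.

For Lemma 2, undo the $J/2$ factors $g/\beta^{2\ell+2}$ one at a time. Let $\xi$ be the current measure without that factor, multiplied by $y_T$. Since $g=\sum_Xc_Xh_X$ and $\sum_X|c_X|\le\beta^2$, we can find $X$ with

$$|\xi(h_X)|\ge|\xi(g)|/\beta^2.$$

The function $h_X$ is $y_X$ times a combination from the preceding system, or it is $\beta^{-1/2}y_X$ at order $0$. Repeating the selection through all $\ell+1$ systems gives a set $T'$ with $|\xi(y_{T'})|\ge|\xi(g)|/\beta^{2\ell+2}$. Replace $T$ with $T\cup T'$.

This procedure needs only the values of the functions on the support, so it takes polynomially many operations. It ends with a set $T$ satisfying

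$$|\nu(y_T)|\ge\|\nu'\|_*\ge\|\nu\|_\infty/\bar\Lambda(K).\qquad∎$$
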